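# EXPLICIT ONE-STEP SCHEMES OF EVERY ORDER, WITH STEP-DEPENDENT COEFFICIENTS, FOR UNCONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an unconstrained control problem is discretized by an explicit Runge–Kutta scheme with constant coefficients and a free control at each stage, the order cannot in general exceed 4. This barrier disappears when the coefficients may depend on the grid interval $h$. For every $b$, an explicit scheme with positive weights and at most $b^2/8+O(b)$ stages is constructed whose state and costate converge with order $b$ at every coercive extremal of every smooth problem. The scheme satisfies Hager's symmetry condition, and all its stage controls converge with order $b/2$. Conversely, an explicit scheme with free stage controls that has order $b$ on these problems needs at least $b^2/16-O(b)$ stages, however its coefficients depend on $h$. For $b>4$ the coefficients must be unbounded, but they can grow more slowly than any prescribed power of $1/h$ if more stages are used. If the abscissas are held fixed, the smallest weight must be $O(h^{b-4})$, and this rate is attained.

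## 1. Introduction

We ask how accurately, and at what cost, an explicit one-step scheme can approximate the problem

$$\text{minimize }\{x_0(1):\ \dot x=f(x,u),\ x(0)=x^0\}.\tag{1}$$

Here $f$ is infinitely differentiable, the control $u$ is unconstrained, and the cost $x_0$ is one component of the state $x$. Put $H(x,p,u)=p^Tf(x,u)$. An *extremal* is a continuous solution $(x^*,p^*,u^*)$ of

$$\dot x=H_p,\qquad \dot p=-H_x,\qquad H_u=0,\qquad x(0)=x^0,\qquad p(1)=e_0,\tag{2}$$

where $e_0=(1,0,\dots,0)^T$. Let $H''(t)$ be the Hessian of $H$ in $(x,u)$ along the extremal. The extremal is *coercive* if $H_{uu}$ is positive definite along it and, for some $\alpha>0$,

$$\Omega(\upsilon):=\int_0^1\binom{\zeta}{\upsilon}^{T}H''(t)\binom{\zeta}{\upsilon}\,dt\ \ge\ \alpha\int_0^1|\upsilon|^2dt\tag{3}$$

whenever $\dot\zeta=f_x\zeta+f_u\upsilon$ and $\zeta(0)=0$.

With $h=1/N$, an *explicit scheme* with $r$ stages replaces the differential equation by

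$$Y_{ik}=y_k+h\sum_{j<i}a_{ij}f(Y_{jk},v_{jk}),\qquad y_{k+1}=y_k+h\sum_jw_jf(Y_{jk},v_{jk}),\tag{4}$$

where $0\le i,j<r$, $0\le k<N$ and $y_0=x^0$. The zeroth component of $y_N$ is minimized over all the stage controls $v_{jk}$. The $w_j$ are the *weights*, and the row sums $c_i$ of $A=(a_{ij})$ are the *abscissas*. **We allow $A$ and $w$ to depend on $h$.** They do not depend on $k$ or on the problem, and $r$ is fixed.

The scheme has *order* $b$ if, for every problem (1), every coercive extremal and all small $h$, the discrete problem has a local minimizer with $\max_k|y_k-x^*(kh)|=O(h^b)$.

Hager [4] studied (4) with constant coefficients obeying the symmetry condition

$$w_j=w_{r-1-j},\qquad w_ia_{ij}/w_j=a_{r-1-j,\,r-1-i}.\tag{5}$$

Under a hypothesis on the discrete Hessian, he proved second order convergence of the stage controls. He observed orders up to 4 for the state and costate, and he raised the question of the best scheme for a given order. Later [5] he derived the order conditions through order 4 and proved convergence for positive weights. The conditions for higher orders were computed by Bonnans and Laurent-Varin [1]; see also Sanz-Serna [8]. Xie and Gang [10] determined the accuracy of the individual stage controls.

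Orders above 4 are reached by implicit schemes; see Flaig [3]. Explicit schemes meet an obstruction. A negative weight leaves the discrete problem without a local minimizer, and an explicit scheme with constant coefficients and positive weights has order at most 4 even for differential equations (see Kraaijevanger [7]). Hence the high order explicit integrators, such as those of He and Huang [6] with about $b^2/4$ stages, do not keep their order in (4).

We show that dependence on $h$ removes the obstruction, and we find the cost to within an asymptotic factor of two. If $r(b)$ is the least number of stages in an explicit scheme of order $b\ge5$, then

$$\frac{(b-3)^2}{16}-(b-1)\ \le\ r(b)\ \le\ \frac{b^2}{8}+O(b).\tag{6}$$

The lower bound assumes nothing about the signs, sizes or regularity of the coefficients. The schemes giving the upper bound satisfy (5), and their weights are bounded away from zero. Their stage controls are accurate to $O(h^{b/2})$ in the maximum norm, so the second order estimate of [4] can also be raised to any order.

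The entries of $A$ cannot remain bounded when $b\ge5$, but they can grow slowly. Let $\|A\|$ be the operator norm for the inner product $\sum w_jg_jg'_j$, and let $0<\varepsilon\le1$. Among schemes of order $b$ with $\|A\|=O(h^{-\varepsilon})$, the least number of stages lies between $I(\varepsilon)b^2/8-O_\varepsilon(b)$ and $I(\varepsilon)b^2/4+O_\varepsilon(b)$, where

$$I(\varepsilon)=\int_1^\infty\frac{d\theta}{\theta^2(\theta-1+\varepsilon)}.\tag{7}$$

Note that $I(1)=\frac12$, and that $I(\varepsilon)\sim\log(1/\varepsilon)$ as $\varepsilon\to0$. The case $\varepsilon=1$ turns out to be no restriction, and this gives (6).

Several ingredients are borrowed. Shanks [9] used very small abscissas to satisfy order conditions approximately with few stages. Our first stages imitate the start of a variable order Adams code. The duality argument in § 2 is of the kind used to prove superconvergence of collocation [2], and the treatment of the discrete Hessian follows [5]. The lower bound uses a weighted Vandermonde product, as in the theory of Fekete points, and the squared node polynomial of Gaussian quadrature.

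## 2. A convergence criterion

For stage vectors $g,g'$ and positive weights, write
$$\langle g\rangle=\sum w_jg_j,\qquad \langle g,g'\rangle=\sum w_jg_j^Tg'_j,\qquad \|g\|^2=\langle g,g\rangle .$$
Functions act on stage vectors componentwise. The adjoint of $A$ is $(A^*g)_j=\sum_iw_ia_{ij}g_i/w_j$. The discrete necessary conditions consist of (4) together with

$$Q_k=q_{k+1}+hA^*H_x,\qquad q_k=q_{k+1}+h\langle H_x\rangle,\qquad H_u=0,\qquad q_N=e_0,\tag{8}$$

where the derivatives of $H$ are evaluated at $(Y_{jk},Q_{jk},v_{jk})$; see [5].

Attach to each stage a *node* $\xi_j\in[0,1]$, not necessarily equal to $c_j$. For a function $g$ on $[0,h]$, define the defects
$$\rho^+(g)=hA\,g(h\xi)-\int_0^{h\xi}g,\qquad \rho^-(g)=hA^*g(h\xi)-\int_{h\xi}^hg .$$
Assume the following, uniformly for $g$ and $\psi$ of norm at most 1 in $C^b[0,h]$:

- **(C1)** $w_j>0$, $\langle1\rangle=1$, $h^b/\min_jw_j\to0$, and $h\|A\|\to0$.
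- **(C2)** $\langle g(h\xi)\rangle=h^{-1}\int_0^hg+O(h^b)$.
- **(C3)** $\|\rho^\pm(g)\|=O(h^{b/2})$ and $\langle\psi(h\xi),\rho^\pm(g)\rangle=O(h^b)$.

Fix a coercive extremal. By appending time to the state, we may suppose that $x^*$ is one-to-one. Then $H_u=0$ has a smooth solution $u=U(x,p)$ near the arc $(x^*,p^*)$, with $U(x^*,p^*)=u^*$. Let $\mathcal H$ be a smooth function of compact support that equals $H(x,p,U(x,p))$ near the arc, and put $F=(\mathcal H_p,\mathcal H_x)$. We first solve (4) and (8) with $F$ in place of $(f,H_x)$.

**Step 1. The error on one interval.** Given $y=y_k$ and $q^+=q_{k+1}$, the stage vector $Z=(Y,Q)$ satisfies
$$Z=(y,q^+)+\mathcal BF(Z),\qquad \mathcal B=\operatorname{diag}(hA,hA^*).$$
By (C1) the right side is a contraction in $\|\cdot\|$. Thus $Z$ exists, is unique, and is uniformly Lipschitz in $(y,q^+)$.

Let $z=(x,p)$ solve $\dot x=\mathcal H_p$, $\dot p=-\mathcal H_x$ on $[0,h]$ with $x(0)=y$ and $p(h)=q^+$. This solution also exists by contraction, and its derivatives are bounded independently of $h$, $y$ and $q^+$. Put $\bar Z=z(h\xi)$, $e=Z-\bar Z$ and $\delta=F(Z)-F(\bar Z)$. Then

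$$e=\mathcal B\delta+\rho,\qquad \rho=\big(\rho^+(\mathcal H_p\circ z),\ \rho^-(\mathcal H_x\circ z)\big).\tag{9}$$

Hence $\|e\|+\|\delta\|=O(h^{b/2})$.

Let $g$ be a component of $F$. Define $\psi=(\psi_1,\psi_2)$ and $\chi$ on $[0,h]$ by
$$\psi=\nabla g(z)+F'(z)^T\chi,\qquad \chi(t)=\Big(\int_t^h\psi_1,\ \int_0^t\psi_2\Big).$$
For small $h$ this system has a uniformly bounded solution, and differentiation bounds its derivatives. By (C3), $\|\mathcal B^*\psi(h\xi)-\chi(h\xi)\|=O(h^{b/2})$ and $\langle\psi(h\xi),\rho\rangle=O(h^b)$. Take the inner product of (9) with $\psi(h\xi)$, and use $\delta_j=F'(\bar Z_j)e_j+O(|e_j|^2)$:
$$\langle\psi(h\xi),e\rangle=\langle\chi(h\xi),\delta\rangle+O(h^b)=\langle F'(\bar Z)^T\chi(h\xi),e\rangle+O(h^b).$$
Thus $\langle\nabla g(\bar Z),e\rangle=O(h^b)$. Taylor's formula and (C2) now give
$$h\langle g(Z)\rangle=\int_0^hg(z)\,dt+O(h^{b+1}).$$
It follows that

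$$y_{k+1}=x(h)+O(h^{b+1}),\qquad q_k=p(0)+O(h^{b+1}).\tag{10}$$

**Step 2. The boundary value problem.** The map $q_{k+1}\mapsto q_k$ differs from the identity by a map with Lipschitz constant $O(h)$. Inverting it gives a continuous map $(y_k,q_k)\mapsto(y_{k+1},q_{k+1})$. By (10), this map differs from the flow of $\mathcal H$ over time $h$ by $O(h^{b+1})$. Its iterates from $(x^0,\pi)$ therefore follow the flow on $[0,1]$ with error $O(h^b)$, uniformly in $\pi$.

Let $D$ be the derivative at $p^*(0)$ of the exact shooting map $\pi\mapsto p(1)$. A null vector of $D$ gives a solution $(\zeta,\eta,\upsilon)$ of the linearization of (2) with $\zeta(0)=0$ and $\eta(1)=0$. Integrating $(\eta^T\zeta)'$ gives $\Omega(\upsilon)=0$. Hence $\upsilon=0$, then $\zeta=0$, and then $\eta=0$. So $D$ is invertible.

For a large constant $C$ and small $h$, the map $\pi\mapsto\pi-D^{-1}(q_N(\pi)-e_0)$ sends the ball $|\pi-p^*(0)|\le Ch^b$ into itself. Brouwer's theorem provides a solution with $q_N=e_0$. Its grid errors are $O(h^b)$, and by Step 1

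$$(Y_{jk},Q_{jk})=(x^*,p^*)(kh+h\xi_j)+O(h^{b/2}w_j^{-1/2}).\tag{11}$$

The last term tends to zero by (C1). All stages therefore lie where $\mathcal H$ is unmodified, and $v_{jk}=U(Y_{jk},Q_{jk})$ is a stationary point of the discrete problem.

**Step 3. The Hessian.** Let $\upsilon_k=(\upsilon_{jk})_j$ be a variation of the controls. The induced variations $X_k$ and $\zeta_k$ of the stages and grid values satisfy
$$X_k=\zeta_k+hA(f_xX_k+f_u\upsilon_k),\qquad \zeta_{k+1}=\zeta_k+h\langle f_xX_k+f_u\upsilon_k\rangle,\qquad\zeta_0=0.$$
The second derivative of the discrete cost in this direction is

$$h\sum_{k,j}w_j\binom{X_{jk}}{\upsilon_{jk}}^TH''(Y_{jk},Q_{jk},v_{jk})\binom{X_{jk}}{\upsilon_{jk}}.\tag{12}$$

Cut the $k$th grid interval into pieces of lengths $hw_j$, and let $\upsilon(t)=\upsilon_{jk}$ on the $j$th piece. Then $\|\upsilon\|_{L^2}^2=h\sum\|\upsilon_k\|^2$. Let $\zeta(t)$ be as in (3).

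Since $h\|A\|\to0$, we have $\|X_k-\zeta_k\|=o(1)(|\zeta_k|+\|\upsilon_k\|)$, and Gronwall's inequality gives $|\zeta_k|\le C\|\upsilon\|_{L^2}$. By (11), both $d_k=\zeta_k$ and $d_k=\zeta(kh)$ obey
$$d_{k+1}=d_k+hf_xd_k+hf_u\langle\upsilon_k\rangle+o(h)\big(\|\upsilon\|_{L^2}+\|\upsilon_k\|\big),$$
where $f_x$ and $f_u$ are now taken on the extremal at time $kh$. Thus $|\zeta_k-\zeta(t)|=o(1)\|\upsilon\|_{L^2}$ on the $k$th interval, uniformly in $k$. Consequently (12) equals $\Omega(\upsilon)+o(1)\|\upsilon\|_{L^2}^2$, which is positive for $\upsilon\neq0$ and small $h$. We have proved the following.

**THEOREM 2.1.** *Assume* (C1)–(C3). *For every coercive extremal and all small $h$, the discrete problem has a strict local minimizer such that, uniformly in $j$ and $k$,*
$$|y_k-x^*(kh)|+|q_k-p^*(kh)|+|U(y_k,q_k)-u^*(kh)|=O(h^b),$$
$$|v_{jk}-u^*(kh+h\xi_j)|=O(h^{b/2}w_j^{-1/2}).$$

## 3. Schemes of arbitrary order

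Condition (C3) constrains both the rows and the columns of $A$. We first reduce it to a condition on rows alone.

Arrange the first half of the stages as follows. It begins with a fixed number of *starting stages*, with nodes $\xi_j\in[0,1]$ and provisional weights $0<\omega_j\le\kappa$. These nodes and weights may depend on $h$. They are followed by the $2b$ Gauss points of $[0,1]$. The Gauss point with Lagrange polynomial $\ell$ receives the provisional weight
$$\int_0^1\ell-\sum_{j\text{ starting}}\omega_j\ell(\xi_j).$$
Fix $\kappa>0$ so small that this is at least half the Gauss weight.

Halve all these weights, and define the second half by $\xi_{r-1-j}=1-\xi_j$ and $w_{r-1-j}=w_j$. The resulting quadrature rule is positive and exact through degree $2b-1$. In particular, (C2) holds.

**LEMMA 3.1.** *Let $A_0$ be strictly lower triangular, with zero columns in the second half. Suppose that $h\|A_0\|\to0$ and*

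$$h^{a+1}\big\|A_0\xi^a-\xi^{a+1}/(a+1)\big\|=O(h^{b/2}),\qquad 0\le a<b.\tag{13}$$

*Then there is a strictly lower triangular $A$ that satisfies* (5) *and* (C3), *with $\|A\|=O(1+\|A_0\|)$. If $A_01=\xi$, then $A1=\xi$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree less than $b$, with the inner product of $L^2(0,1)$. Put $V\varphi(s)=\int_0^s\varphi$ and $R\varphi(s)=\varphi(1-s)$. Let $K:\mathcal P\to\mathcal P$ be $V$ followed by orthogonal projection, so that $K^*=RKR$.

Define $E:\mathcal P\to\mathbb R^r$ by $E\varphi=\varphi(\xi)$. Let $J$ reverse the order of the stages. It is a self-adjoint isometry, and $JE=ER$. Let $G:\mathbb R^r\to\mathcal P$ be interpolation at $b$ of the Gauss points in the first half, and put $\tilde G=RGJ$. The maps $E$, $G$ and $\tilde G$ are uniformly bounded, and $GE=\tilde GE=I$. With $A_1=JA_0J$, define

$$A=(I-E\tilde G)^*A_0+A_1^*(I-EG)+\tilde G^*KG.\tag{14}$$

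The norm bound is immediate.

Both $A_0$ and $A_1^*$ are strictly lower triangular. The maps $A_0$ and $G$ read only the first half of a vector, while the ranges of $A_1^*$ and $\tilde G^*$ are supported in the second half. All remaining terms in (14) therefore lie in the lower left block, and $A$ is strictly lower triangular. Moreover,
$$JAJ=(I-EG)^*A_1+A_0^*(I-E\tilde G)+G^*K^*\tilde G=A^*,$$
which is (5).

For $\varphi\in\mathcal P$, exactness of the quadrature gives $E^*[(V\varphi)(\xi)]=K\varphi$. Hence

$$AE\varphi-(V\varphi)(\xi)=(I-\tilde G^*E^*)\big[A_0E\varphi-(V\varphi)(\xi)\big].\tag{15}$$

So $A$ inherits (13), and also the relation $A_01=\xi$ when it holds. Since $E^*\tilde G^*=I$, the vector (15) is orthogonal to $E\mathcal P$.

In (C3), replace $g$ and $\psi$ by their Taylor polynomials of degree $b-1$ at zero. This changes the quantities involved by $O(h^b)$, so both estimates hold for $\rho^+$. They also hold for $\rho^-$, because $\rho^-(g)=J\rho^+(g(h-\cdot))$. □

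It remains to construct $A_0$ with few starting stages. Fix $b\ge5$ and $0<\varepsilon\le1$, and put $\beta=b/2$.

**Step 1. The nodes.** Define
$$\Delta(\theta)=\frac{2(\theta-1+\varepsilon)}{(\beta/\theta+4)^2},\qquad\theta_0=1,\qquad\theta_{l+1}=\theta_l+\Delta_l,\qquad\Delta_l=\Delta(\theta_l).$$
The function $\Delta$ is increasing, so $\theta_l\to\infty$. Let $L$ be the last index with $\theta_L<\beta$, and put $\lambda_l=h^{\theta_l-1}$. The starting nodes are $\lambda_{L+b},\dots,\lambda_1$, in this order. Each has provisional weight $\kappa$, so all weights are bounded away from zero.

Put $m_l=\lceil\beta/\theta_l\rceil$. We claim that

$$\sum_{j=1}^{m_l-1}(\theta_{l+j}-\theta_l)<\theta_l-1+\varepsilon.\tag{16}$$

Write $d_l=\theta_l-1+\varepsilon$ and $n_l=\beta/\theta_l+4$. Then $d_{l+1}=d_l(1+2/n_l^2)$. Since $d_l\le\theta_l$, also $\theta_{l+1}\le\theta_l(1+2/n_l^2)$. This gives $n_{l+1}\ge n_l-2/n_l$, and hence $n_{l+1}^2\ge n_l^2-4$. Therefore
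$$\frac1{\Delta_{l+1}}\ge\frac{(n_l^2-4)n_l^2}{2d_l(n_l^2+2)}\ge\frac{n_l^2-6}{2d_l}=\frac1{\Delta_l}-\frac3{d_l}.$$
The $d_l$ increase and $n_l>m_l+3$. Thus, for $0\le j\le m_l$,
$$\frac1{\Delta_{l+j}}\ge\frac{n_l^2-6m_l}{2d_l}>\frac{m_l^2}{2d_l}.$$
The left side of (16) is a sum of $m_l(m_l-1)/2$ such increments, which proves the claim.

**Step 2. The rows of $A_0$.** Give the starting stage at $\lambda_l$ the label $l$, and give every other stage the label 0. A stage $i$ with label $l$ then has $\xi_i\le\lambda_l$.

If $l>L$, let row $i$ be zero. Its contribution to (13) is $O(h\lambda_l)=O(h^\beta)$.

If $l\le L$, put $m=m_l$. Let $(A_0g)_i$ be the integral over $[0,\xi_i]$ of the polynomial interpolating $g$ at the earlier nodes $\lambda_{l+1},\dots,\lambda_{l+m}$. For $g=\xi^a$, the error vanishes if $a<m$. Otherwise it is $O(\lambda_l^{a+1})$, by the interpolation remainder formula. The contribution to (13) is thus $O(h^{\theta_l(m+1)})=O(h^\beta)$.

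Since $\lambda_{j+1}/\lambda_j\to0$, each Lagrange denominator has modulus at least a constant times $\lambda_{l+1}\cdots\lambda_{l+m-1}$. By (16), the entries of row $i$ are
$$O\Big(\lambda_l\prod_{j=1}^{m-1}\frac{\lambda_l}{\lambda_{l+j}}\Big)=o(h^{-\varepsilon}).$$
Hence Lemma 3.1 applies, and the resulting scheme satisfies (C1)–(C3).

**Step 3. The number of stages.** Since $\Delta$ increases,
$$\int_{\theta_l}^{\theta_{l+1}}\frac{d\theta}{\Delta(\theta)}\ge\frac{\Delta_l}{\Delta_{l+1}}\ge1-\log\frac{\Delta_{l+1}}{\Delta_l}.$$
Summing over $l<L$ gives
$$L\le\int_1^\beta\frac{(\beta/\theta+4)^2}{2(\theta-1+\varepsilon)}\,d\theta+\log\frac{\Delta(\beta)}{\Delta(1)}\le\frac{I(\varepsilon)}2\beta^2+O_\varepsilon(b).$$
The scheme has $r=2(L+3b)$ stages. Theorem 2.1 now yields the upper bound.

**THEOREM 3.1.** *Let $b\ge5$ and $0<\varepsilon\le1$. There is an explicit scheme of order $b$ that satisfies* (5) *and has*
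$$r\le I(\varepsilon)b^2/4+O_\varepsilon(b).$$
*Its weights are bounded below by a positive constant, and $\|A\|$ and the entries of $A$ are $o(h^{-\varepsilon})$. The conclusions of Theorem* 2.1 *hold for it. In particular, at a coercive extremal every stage control has error $O(h^{b/2})$.*

## 4. A lower bound for the number of stages

We first extract necessary conditions from five test problems. In each of them the initial state is zero and $u^*=0$ gives a coercive extremal. The state $\tau$, when present, satisfies $\dot\tau=1$.

| | Dynamics | Cost integrand |
|---|---|---|
| (P1) | none | $u^2$ |
| (P2) | $\dot x=u$ | $u^2-x^2$ |
| (P3) | $\dot x=\tau^m$ | $u^2$ |
| (P4) | $\dot x=m\tau^{m-1}$ | $u^2+(x-\tau^m)^2$ |
| (P5) | $\dot x=u$ | $\frac12u^2+m(1-\tau)^{m-1}x-(1-\tau)^mu$ |

Coercivity of (P2) follows from $\int x^2\le\frac12\int u^2$. In (P5), integration by parts reduces the cost to $\frac12\int u^2$.

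**LEMMA 4.1.** *Let an explicit scheme have order $b\ge5$. For small $h$ its weights are nonnegative, and the stages of zero weight can be deleted without affecting the others. After this deletion:*

(a) $h\|A\|\le1$.

(b) *The vector $t=hc$ satisfies $\langle t^m\rangle=h^m/(m+1)+O(h^b)$ for each $m\ge0$.*

(c) $\|mhA\,t^{m-1}-t^m\|=O(h^{(b-1)/2})$ *for each $m\ge1$.*

(d) *There is a vector $\tilde t=h(1-c)+O(h^b)$ with $\|mhA^*\tilde t^{\,m-1}-\tilde t^{\,m}\|=O(h^{(b-1)/2})$ for each $m\ge1$.*

*Proof.* The discrete costs of (P1) and (P2) are quadratic forms. They have local minimizers, so they are nonnegative. For (P1) this gives $w_j\ge0$. For (P2), controls supported in the last grid interval give
$$\sum_iw_i(hAv)_i^2\le\sum_jw_jv_j^2 .$$
Thus $a_{ij}=0$ whenever $w_j=0<w_i$. This justifies the deletion and proves (a).

Put $W=\langle1\rangle$. The grid values of $\tau$ are $khW$, so $W=1+O(h^b)$. By (P3) and linearity,
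$$h\sum_k\langle g(khW+t)\rangle=\int_0^1g+O(h^b)$$
for polynomials $g$ of bounded degree with bounded coefficients. Choose such a polynomial $\Gamma$ with $\Gamma(s+W)-\Gamma(s)=s^m$, and take $g(s)=(\Gamma(s+hW)-\Gamma(s))/h$. The sum telescopes to $\langle t^m\rangle$. The integral equals
$$h^{-1}\int_0^{hW}\big(\Gamma(s+1)-\Gamma(s)\big)\,ds=h^m/(m+1)+O(h^b).$$
This proves (b).

The discrete cost of (P4) is a sum of nonnegative terms and is $O(h^b)$. The first interval contributes at least $h\|mhAt^{m-1}-t^m\|^2$, which proves (c).

The discrete cost of (P5) is $h\sum_k(\frac12\|v_k\|^2+\langle\ell_k,v_k\rangle)$, where

$$\ell_k=\mu_k+mhA^*T_k^{m-1}-T_k^m,\qquad T_k=1-khW-hc.\tag{17}$$

The scalar $\mu_k$ comes from the later intervals, and $\mu_{N-1}=0$. The only local minimizer is $v_k=-\ell_k$, so

$$h\sum_k\|\ell_k\|^2=O(h^b).\tag{18}$$

The last term gives (d), with $\tilde t=T_{N-1}$. □

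By (a), a stage can depend only weakly on the earlier ones. By (c), it must nevertheless integrate polynomials accurately. The next lemma shows that many stages are then needed before a good quadrature rule can be assembled. We write $\lesssim$ and $\asymp$ for relations that hold up to constants independent of $h$.

**LEMMA 4.2.** *Let $\gamma>0$ and $0<\varepsilon\le1$. Along a sequence $h\to0$, let the weights be positive and bounded, and let $B$ be a strictly lower triangular matrix of fixed size with $\|B\|=O(h^{1-\varepsilon})$. Suppose that a vector $t$ satisfies*
$$\|mBt^{m-1}-t^m\|=O(h^{\gamma+1})\quad\text{for each }m\ge1,$$
*and $\|t^m\|=O(h^{\gamma+1})$ for each sufficiently large $m$. If the first $\nu$ stages include $n=\lfloor\gamma/2\rfloor$ stages with $w_j\asymp1$ and $|t_j|\asymp h$, then*
$$\nu\ge I(\varepsilon)\gamma^2/4-(\gamma+1)/\varepsilon .$$

*Proof.* Put $s_j=\sqrt{w_j}$, so that $s_i|B_{ij}|\le\|B\|s_j$. For polynomials $\varphi$ of bounded degree with bounded coefficients, possibly depending on $h$, the hypotheses give

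$$s_i\Big|\int_0^{t_i}\varphi\Big|\lesssim h^{1-\varepsilon}\max\Big\{h^\gamma,\ \max_{j<i}s_j|\varphi(t_j)|\Big\}.\tag{19}$$

If $|t_j|>1$, the bound on $\|t^m\|$ gives $s_j|\varphi(t_j)|\lesssim h^{\gamma+1}$. After passing to a subsequence, we may therefore discard such stages and retain (19). We may also suppose that the limits
$$\theta_i=\max\Big\{1,\ \lim\frac{\log|t_i|}{\log h}\Big\}\in[1,\infty]$$
exist, the quotient being read as $\infty$ when $t_i=0$.

Fix $\Theta\ge1$. In front of the stages, place $n$ auxiliary indices with $s_j=1$ and $t_j=h^\Theta$. For a set $S$ of indices define
$$\Psi(S)=\prod_{j\in S}\frac{s_j}{h^\gamma}\ \prod_{\substack{j,l\in S\\ j<l}}\max(|t_j|,|t_l|)^2,\qquad\Psi(\emptyset)=1.$$
Let $\Phi_i$ be the maximum of $\Psi(S)$ over sets of at most $n$ indices, none later than stage $i$. Let $\Phi_i^-$ be the same maximum over indices earlier than $i$. We estimate $\Phi_i/\Phi_i^-$.

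Let $S$ consist of fewer than $n$ indices earlier than $i$, and take $\varphi(s)=\prod_{l\in S}(s-t_l)^2$. Then
$$|\varphi(t_j)|\lesssim\prod_{l\in S}\max(|t_j|,|t_l|)^2,\qquad
\Big|\int_0^{t_i}\varphi\Big|\gtrsim|t_i|\prod_{l\in S}\max(|t_i|,|t_l|)^2 .$$
The second inequality holds because $\int_0^1\prod_l(\alpha_ls-\alpha_l')^2ds$ has a positive minimum on the compact set where $\max(|\alpha_l|,|\alpha_l'|)=1$ for every $l$.

Multiply (19) by $\Psi(S)/h^\gamma$. Since $\varphi$ vanishes at the nodes of $S$,
$$|t_i|\,\Psi(S\cup\{i\})\lesssim h^{1-\varepsilon}\max\Big\{\Psi(S),\ \max_{j<i,\ j\notin S}\Psi(S\cup\{j\})\Big\}\le h^{1-\varepsilon}\Phi_i^- .$$
Consequently

$$\Phi_i\le h^{-(\theta_i-1+\varepsilon)-o(1)}\,\Phi_i^-\qquad\text{if }\theta_i\le\Theta.\tag{20}$$

If $\theta_i>\Theta$, then $|t_i|\le h^\Theta$ for small $h$. Replacing $i$ by an auxiliary index outside $S$ decreases $\Psi(S\cup\{i\})$ by at most a constant factor. Hence

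$$\Phi_i\lesssim\Phi_i^-\qquad\text{if }\theta_i>\Theta.\tag{21}$$

Next compare the initial and final maxima. A set of $l\ge1$ auxiliary indices has $\Psi=h^{-(l\gamma-\Theta l(l-1))}$, and
$$l\gamma-\Theta l(l-1)\le\gamma+(l-1)\gamma-\Theta(l-1)^2\le\gamma+\frac{\gamma^2}{4\Theta}.$$
The $n$ stages in the hypothesis have $\Psi\asymp h^{-(n\gamma-n(n-1))}$, and $n\gamma-n(n-1)\ge\gamma^2/4-1$. Multiply (20) and (21) over the retained stages among the first $\nu$, and compare exponents:

$$\sum_{i:\ \theta_i\le\Theta}(\theta_i-1+\varepsilon)\ \ge\ \frac{\gamma^2}4\Big(1-\frac1\Theta\Big)-\gamma-1.\tag{22}$$

This holds for every $\Theta\ge1$. Integrate it against $(\Theta-1+\varepsilon)^{-2}d\Theta$ over $[1,\infty)$. On the left, each stage with finite $\theta_i$ contributes exactly 1. On the right, integration by parts gives $I(\varepsilon)\gamma^2/4-(\gamma+1)/\varepsilon$. □

The principal theorem of this section follows by applying the lemma at both ends of the list of stages.

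**THEOREM 4.1.** *Let an explicit scheme* (4) *with $r$ stages have order $b\ge5$. Then*
$$r\ge(b-3)^2/16-(b-1).$$
*If moreover $\|A\|=O(h^{-\varepsilon})$ for some $0<\varepsilon\le1$, after deletion of the stages of zero weight, then*
$$r\ge I(\varepsilon)(b-3)^2/8-(b-1)/\varepsilon .$$

*Proof.* By Lemma 4.1(a), the first assertion is the case $\varepsilon=1$ of the second. Pass to a subsequence on which the same stages are deleted, each $w_j$ converges, and each $c_j$ has a limit $\bar c_j\in[-\infty,\infty]$. If the limiting weight is positive, then $\bar c_j$ is finite by Lemma 4.1(b). Call a stage *principal* if its limiting weight is positive and $\bar c_j\notin\{0,1\}$. Let $M$ be the number of principal stages.

We show that $M\ge\gamma:=(b-3)/2$. Otherwise $2M+4\le b$. Put
$$\varphi(s)=s(1-s)\prod_{j\text{ principal}}(s-\bar c_j)^2 .$$
By Lemma 4.1(b), $\langle\varphi(c)\rangle\to\int_0^1\varphi>0$, and $\langle c^{2M+4}\rangle$ is bounded. The stages of positive limiting weight contribute $o(1)$ to $\langle\varphi(c)\rangle$, since their abscissas approach zeros of $\varphi$. The other stages contribute $o(1)$ by Hölder's inequality, since $\deg\varphi=2M+2$. This is a contradiction.

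Cut the list of stages into an initial part and a final part, each containing at least $\lfloor\gamma/2\rfloor$ principal stages. At a principal stage, $w_j\asymp1$ and $|t_j|\asymp|\tilde t_j|\asymp h$. Also, Lemma 4.1(b) and $|\tilde t_j|\le|t_j|+2h$ give $\|t^m\|+\|\tilde t^{\,m}\|=O(h^{b/2})$ when $2m\ge b$.

Since $\gamma+1=(b-1)/2$, Lemma 4.2 applies to the initial part with $(hA,t)$. It also applies to the final part, read backward, with $(hA^*,\tilde t)$. Adding the two bounds completes the proof. □

The growth of the coefficients in Theorem 3.1 cannot be removed. The following is a compactness version of the classical barrier [7].

**THEOREM 4.2.** *An explicit scheme* (4) *whose coefficients $a_{ij}$ remain bounded as $h\to0$ does not have order* 5.

*Proof.* Suppose it does. For $m=1$ and $m=2$, the vectors (17) equal, up to constant vectors,
$$h(A^*1+c)\qquad\text{and}\qquad 2h(1-khW)(A^*1+c)-h^2(2A^*c+c^2).$$
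By (18), the distances of $A^*1+c$ and $2A^*c+c^2$ from the constants are $O(h^{3/2})$ and $O(h^{1/2})$, respectively.

Take a subsequential limit of $(A,w)$, and keep only the stages of positive limiting weight. On these stages the limit of $A^*$ is strictly upper triangular and involves no other stages. There are constants $\alpha,\alpha'$ with $A^*1=\alpha-c$ and $2A^*c=\alpha'-c^2$. The last stage gives $\alpha'=\alpha^2$, so $2A^*(\alpha-c)=(\alpha-c)^2$. Backward induction yields $c\equiv\alpha$. This contradicts the limiting relations $\langle c\rangle=\frac12$ and $\langle c^2\rangle=\frac13$. □

## 5. Discussion of results

*Comparison with initial value problems.* The quadratic count in (6) is caused by the optimization. For $\dot x=f(x)$, coefficients depending on $h$ give order $b$ with only $b$ stages, by the device of [9].

To see this, put $t_0=0$ and $t_j=h^{2^{b-j}}$ for $1\le j\le b$. Start from $Y_0=y_k$. Obtain $Y_i$ by adding to $y_k$ the integral over $[0,t_i]$ of the polynomial that interpolates $f(Y_0),\dots,f(Y_{i-1})$ at $t_0,\dots,t_{i-1}$. Set $y_{k+1}=Y_b$. The local errors $e_i$ satisfy
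$$e_i\lesssim t_i^{i+1}+\sum_{1\le j<i}\frac{t_i^{\,i}\,e_j}{t_j^{\,j}\,t_{j+1}\cdots t_{i-1}}.$$
Since $t_j\le t_{j+1}\cdots t_i$, induction gives $e_i\lesssim t_i^{i+1}$. Thus $e_b=O(h^{b+1})$.

In a control problem, the minimization exploits the very large coefficients of such a formula. Lemma 4.1(a) records the limit on their size, and this limit drives the lower bound.

*Accuracy of the controls.* In [4], a high order control is recovered from the state and costate by an auxiliary computation. Taking $b=2q$ in Theorem 3.1 gives an explicit symmetric scheme with at most $q^2/2+O(q)$ stages in which every discrete control already has order $q$.

*Limitations.* The factor of two in (6) remains open. The test polynomial in Lemma 4.2 spends two zeros on each node so that its integral cannot cancel, whereas the construction gains one degree of exactness per node. The lower bound concerns (4), and does not cover schemes that tie several stage controls together. All estimates are asymptotic. The $O(b)$ term has not been optimized, and no claim is made about efficiency at moderate $b$ and $h$.

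## Appendix. The case of fixed abscissas

Hager [4, Appendix] found that the error of a two-stage scheme becomes unbounded as one weight approaches zero. For orders above 4 with fixed abscissas, a vanishing weight is necessary, and the required rate can be determined exactly.

**THEOREM A.1.** *Let $b\ge5$. Every explicit scheme of order $b$ with positive weights and abscissas independent of $h$ has $\min_jw_j=O(h^{b-4})$. There is such a scheme satisfying* (5) *with $\min_jw_j\asymp h^{b-4}$.*

*Proof.* By Lemma 4.1(b), some abscissa is nonzero. Let $c_j$ be the first. In (P4) with $m=2$, the stage values of $x-\tau^2$ on the $k$th interval are $e_k+h^2(2Ac-c^2)$, where $e_k$ is a scalar. At stages $0$ and $j$ they equal $e_k$ and $e_k-h^2c_j^2$. The discrete cost is therefore at least $\frac12h^4c_j^4\min_iw_i$. Since it is $O(h^b)$, the first assertion follows.

For the second, use the arrangement preceding Lemma 3.1. The starting stages are the node 0, with provisional weight $\kappa$, followed by $b$ groups. Each group is a copy of $b$ fixed distinct nodes in $(0,1)$. With $\sigma=h^{1-4/b}$, give each stage of the $l$th group the provisional weight $\kappa\sigma^{b+1-l}$. Then $\min_jw_j\asymp h^{b-4}$.

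Let row 0 of $A_0$ vanish, and put $(A_0g)_i=\xi_ig_0$ in the first group. In each later group, let $(A_0g)_i$ be the integral over $[0,\xi_i]$ of the interpolant of $g$ on the preceding group. For all remaining stages, do the same with the last group.

The entries of $A_0$ are bounded, and $w_i/w_j=O(1/\sigma)$ at each nonzero entry. Hence $\|A_0\|=O(\sigma^{-1/2})=o(1/h)$. Also $A_01=\xi$. For $1\le a<b$, the defect in (13) is bounded and supported in the first group. The left side of (13) is then $O(h^2h^{(b-4)/2})=O(h^{b/2})$. Lemma 3.1 and Theorem 2.1 give a scheme of order $b$ with abscissas $c=\xi$. □

## REFERENCES

[1] J. F. BONNANS AND J. LAURENT-VARIN, *Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control*, Numer. Math., 103 (2006), pp. 1–10.

[2] C. DE BOOR AND B. SWARTZ, *Collocation at Gaussian points*, SIAM J. Numer. Anal., 10 (1973), pp. 582–606.

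[3] T. G. FLAIG, *Implicit Runge–Kutta schemes for optimal control problems with evolution equations*, arXiv:1311.0640.

[4] W. W. HAGER, *Rates of convergence for discrete approximations to unconstrained control problems*, SIAM J. Numer. Anal., 13 (1976), pp. 449–472.

[5] ———, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[6] J. HE AND J. HUANG, *Low stage and high order explicit Runge–Kutta methods via Q- and D-conditions: several construction details*, arXiv:2605.16995.

[7] J. F. B. M. KRAAIJEVANGER, *Contractivity of Runge–Kutta methods*, BIT, 31 (1991), pp. 482–528.

[8] J. M. SANZ-SERNA, *Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more*, SIAM Rev., 58 (2016), pp. 3–33.

[9] E. B. SHANKS, *Solutions of differential equations by evaluations of functions*, Math. Comp., 20 (1966), pp. 21–38.

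[10] Z. XIE AND T. GANG, *Discrete LQR and ILQR methods based on high order Runge–Kutta methods*, arXiv:2112.15261.
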